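# Approximation Schemes for Worst-Case Robust Counterfactual Explanations at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual explanation is robust to *plausible model shifts* if it stays valid whenever the parameters $\theta$ of the network move by at most $\delta$. Checking this exactly is NP-hard, which has motivated probabilistic substitutes for the worst-case guarantee. We show that the guarantee can be kept if $\delta$ is resolved only up to $\varepsilon\|\theta\|_p$. For fully connected networks of any depth, we give deterministic algorithms that certify the robustness radius to this accuracy. They also generate a $\delta$-robust explanation that is as cheap as the best $(\delta+\varepsilon\|\theta\|_p)$-robust one. For fixed $\varepsilon$, the running time is polynomial for $\ell_p$ shifts with $1<p<\infty$. For $\ell_\infty$ shifts it is quasi-polynomial in the width and polynomial in the depth. We prove that the $\ell_\infty$ problem with a constant gap is complete for nondeterministic polynomial time with $\log^2$ space. Under the Satisfiability Hypothesis, the exponent of our $\ell_\infty$ algorithm has essentially optimal dependence on the width and on $\varepsilon$. In contrast, finding an explanation that survives most random shifts remains NP-hard.

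## 1 Introduction

A counterfactual explanation (CFX) tells a person how to change an input so that a classifier reverses its decision. A bank may, for instance, tell a rejected applicant which income would secure a loan. Acting on such advice takes time, during which the model may be updated. This has led to the requirement that a CFX remain valid under all *Plausible Model Shifts* (PMS), that is, all parameter changes of norm at most $\delta$ [1, 2].

Mixed-integer programming can enforce this requirement, but takes exponential time in the worst case [2, 3]. Marzari, Leofante, Cicalese and Farinelli [4] proved that exact checking is NP-hard, and turned to sampling, which guarantees validity for most shifts. Their hardness result concerns the exact value of $\delta$, although $\delta$ is only an estimate of future updates. It leaves open whether a small slack in $\delta$ suffices to obtain CFXs of optimal cost that are provably valid under *every* plausible shift.

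We answer this question for fully connected networks of arbitrary depth. Our main result, Theorem 8, solves both certification and generation with slack $\varepsilon\|\theta\|_p$. For width $n$, it takes deterministic time

$$
(n/\varepsilon)^{O(k)}\cdot\mathrm{poly}(\text{input length}),\qquad
k=\begin{cases}\varepsilon^{-\max\{2,\;p/(p-1)\}}&1<p<\infty,\\ \varepsilon^{-2}\log n&p=\infty.\end{cases}
$$

The exponent involves neither the depth nor any Lipschitz constant. The idea is to replace each layer by a short summary and to charge the resulting error to the weights of that same layer. Errors are then never propagated through the network, and robustness becomes a shortest-path problem.

We begin in §4 by determining what an approximation algorithm can hope to achieve. We identify the exact complexity of checking $\ell_\infty$ robustness with a constant gap. We also show that, under standard assumptions, the factors $\log n$ and $\varepsilon^{-2}$ and the restriction $p>1$ are all needed. In §5 we show that generating probabilistically robust CFXs is NP-hard even with a very large gap. Finally, §6 presents the approximation scheme. It also applies to ordinary verification over input boxes, where it proves every property that survives a shift of relative size greater than $\varepsilon$.

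## 2 Related Work

PMS were introduced by Upadhyay et al. [1], whose method optimizes against linear models or linear surrogates. Optimal algorithms are known for a related objective on generalized linear models [5]. For neural networks, Jiang et al. [2, 3] obtain worst-case guarantees from interval abstractions and mixed-integer programs. The work closest to ours is [4], discussed above. Artelt et al. [6] survey the complexity of CFXs. We know of no earlier approximation scheme for certification or generation under PMS in deep networks.

Verification over inputs is NP-complete [7]. Soltanalian [8] shows that it remains hard after random noise is added to the parameters. Wurm [9] proves $\exists\mathbb R$-completeness for a verification problem in which parameters range over boxes. Our results show that *stability* under worst-case parameter changes does help. The principle that stable instances are easier appears in Renegar's condition numbers [10] and in reachability for perturbed dynamical systems [11], where the state space is discretized at a cost exponential in the dimension.

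We use several existing ideas. Lemma 4 is classical backward error analysis [12], and the quantity in it is essentially the all-layer margin of Wei and Ma [13]. Lemma 5 is Maurey's sampling argument [14], which underlies algorithms for approximate equilibria [15, 16]. Bartlett et al. [17] apply it layer by layer to prove generalization bounds, with errors multiplied by the norms of later layers. Barman, Ligett and Piliouras [18] combine sparse summaries, dynamic programming and rounding for games on trees, and theirs is the closest algorithmic template. Quasi-polynomial lower bounds for games appear in [19], and Golowich [20] obtains the $\varepsilon^{-2}$ dependence there using Hadamard-like codes.

## 3 Background

**Classification model.** For a vector $h$, write $\bar h=(h,1)$. A network has rational parameters $\theta=(W_1,\dots,W_L)\neq0$, where the last column of $W_l$ holds the biases. It computes

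$$h_0=x,\qquad z_l=W_l\bar h_{l-1},\qquad h_l=\sigma(z_l),\qquad \mathcal M_\theta(x)=z_L\in\mathbb R .$$

It *accepts* $x$ if $\mathcal M_\theta(x)\ge0$, which corresponds to a score of at least $0.5$ after a final sigmoid. The activation $\sigma$ acts coordinatewise. It is continuous and piecewise linear with rational data, and is part of the input. Smooth activations are treated in §6.3.

Every $W_l$ has at most $n$ rows and columns, with $n\ge2$. Inputs lie in $\mathcal X=[-\Gamma,\Gamma]^d$, and $|I|$ denotes the bit length of an instance.

**Counterfactual explanations.** A CFX for a rejected input $x_0$ is an accepted input $x'$. Its cost is its $\ell_1$ or $\ell_\infty$ distance from $x_0$. The permitted changes are described by a rational polytope $P\subseteq\mathcal X$, whose inequalities may use auxiliary variables.

**Robustness to model shifts.** Fix $p$, rational or infinite, and let $1/p+1/q=1$. Unless stated otherwise, $p>1$. Implicit constants may depend on $p$. All matrix norms are entrywise, and all entries of $\theta$ may shift, including biases and zeros.

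**Definition 1** ([1, 2]). An input $x$ is *$\delta$-robust* if $\mathcal M_{\theta'}(x)\ge0$ whenever $\|\theta'-\theta\|_p\le\delta$.

**Definition 2.** The *robustness radius* of $x$ is
$$\delta^*(x)=\inf\{\|\theta'-\theta\|_p:\mathcal M_{\theta'}(x)<0\}.$$
For a set $X$, put $\delta^*(X)=\inf_{x\in X}\delta^*(x)$.

The rejecting parameters form an open set. Hence, for $\delta>0$, an input is $\delta$-robust exactly when $\delta^*(x)\ge\delta$. If $\mathcal M_{\theta'}(x)\le0$, lowering the output bias shows that $\delta^*(x)\le\|\theta'-\theta\|_p$. In particular, $\delta^*(x)\le\|\theta\|_p$.

## 4 How Hard is Checking Robustness Approximately?

We first consider the problem of [4] with a gap between the two answers.

> **Gap Robustness Problem, $\mathrm{GRP}(a,b)$**
>
> **Input:** a ReLU network with $\|\theta\|_\infty\le1$ and an input $x$. Shifts are measured with $p=\infty$.
>
> **Output:** yes if $\delta^*(x)\le a$, and no if $\delta^*(x)\ge b$.

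Let $\mathsf{NSC}^2$ be the class of (promise) problems solved by a nondeterministic machine in polynomial time and, simultaneously, space $O(\log^2|I|)$.

**Theorem 1.** *For all fixed rationals $0<a<b\le1/2$, $\mathrm{GRP}(a,b)$ is $\mathsf{NSC}^2$-complete under logspace reductions. Moreover, satisfiability of any Boolean formula $\phi$ with $N$ variables reduces, in time $2^{O(\sqrt N)}\mathrm{poly}(|\phi|)$, to an instance of width $2^{O(\sqrt N)}$.*

*Proof sketch.* A layer stores an $m\times m$ bit matrix $M$ by activating neurons labelled $(t,Mt)$, where $t$ ranges over a vector space of size $2^{O(m)}$. A layer of width $n$ thus holds $\Omega(\log^2n)$ bits. Under a shift of size at most $1/2$, a neuron can fire only if most of the preceding layer agrees with its label. This forces successive layers to follow a legal computation. For membership, a machine guesses the layer summaries of §6 one at a time. The full proof is in §A.1. ∎

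So GRP is in polynomial time if and only if $\mathsf{NSC}^2$ is. It is not NP-hard unless NP has quasi-polynomial algorithms. An algorithm running in time $n^{o(\log n)}\mathrm{poly}(|I|)$ would decide satisfiability of arbitrary formulas in time $2^{o(N)}\mathrm{poly}(|\phi|)$.

In view of the recent refutations of the Exponential Time Hypothesis (see [21]), we use the weaker Satisfiability Hypothesis (SH) [21, 22]. It states that for no $c>0$ can 3-SAT instances of size $s$ be solved in time $2^{O(s^{1-c})}$. Under SH, Theorem 1 excludes time $n^{(\log n)^{1-c}}\mathrm{poly}(|I|)$ for every $c>0$. The next result concerns the other parameters.

**Theorem 2.** *Consider approximating $\delta^*(x)$ within $\varepsilon\|\theta\|_p$ for networks with two hidden layers.*

1. *For $p=\infty$ and ReLU activations, time $\mathrm{poly}(|I|,1/\varepsilon)$ is impossible unless $\mathsf P=\mathsf{NP}$. Under SH, time $\exp(\varepsilon^{-2+c}\,\mathrm{polylog}\,n)\,\mathrm{poly}(|I|)$ is impossible for every $c>0$.*
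2. *For $p=1$ and $\sigma(z)=\min\{1,\max\{0,z\}\}$, the problem is NP-hard for some constant $\varepsilon>0$.*

Both parts are reductions from Max-Cut, given in §A.2.

## 5 Probabilistic Guarantees Do Not Make Generation Easy

Sampling efficiently tests whether a given CFX survives most shifts [4]. Finding such a CFX is harder, because redundant neurons average out random shifts. The following observation is similar in spirit to [8], and uses the cut encoding described there.

**Proposition 3.** *Fix $\delta\in(0,1]$ and draw a shift uniformly from the $\ell_\infty$ ball of radius $\delta$. Given a box $P$ and a ReLU network with one hidden layer and weights in $\{0,\pm1\}$, it is NP-hard to distinguish these cases:*

- *some $x\in P$ is accepted with probability at least $0.999$;*
- *every $x\in P$ is accepted with probability at most $0.001$.*

*Proof.* Take a graph with $m$ edges and no isolated vertices, and a target cut size $1\le K\le m$. Let $J$ be even. Give each vertex $i$ its own $J$ features in $[0,1]$, with sum $S_i$, and add $J$ features fixed to $1$.

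For each edge $ij$, use $J$ copies of each of the neurons $\mathrm{ReLU}(\pm(S_i-S_j))$, with output weight $1$. Add $(K-\frac12)J$ neurons that sum the fixed features, with output weight $-1$. The output is
$$J\sum_{ij}|S_i-S_j|-(K-\tfrac12)J^2.$$
By convexity, its maximum is at least $J^2/2$ if some cut has size at least $K$, and at most $-J^2/2$ otherwise.

Fix $x\in P$. There are $O(mJ)$ hidden neurons. Each receives centered noise of standard deviation $O(\sqrt{mJ})$ and always has value $O(mJ)$. Hence the shift of each layer changes the output by $O((mJ)^{3/2})$ in expected absolute value. Take $J$ to be a large constant times $m^3$ and apply Markov's inequality. ∎

Worst-case robustness is a stronger property, and we now show that it has enough structure to be searched for efficiently.

## 6 Robustness under PMS with Worst-Case Guarantees

Fix a rational $\varepsilon\in(0,1)$ and put $\tau=1/\lceil200/\varepsilon\rceil$. We use two standard facts.

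First, a convex function that can be evaluated to any accuracy in polynomial time, and has a Lipschitz bound of polynomial bit length, can be minimized over a rational polytope to any additive accuracy in polynomial time. The point returned lies in the polytope [23].

Second, let $\rho=\min\{p,2\}$. Independent bounded random vectors $V_i$ of dimension at most $n$ satisfy the type inequality [24]
$$\mathbb E\Big\|\sum_i(V_i-\mathbb EV_i)\Big\|_p\le C\Big(\sum_i\mathbb E\|V_i\|_p^\rho\Big)^{1/\rho}.$$
Here $C=2\sqrt p$ for finite $p$, by symmetrization and Khintchine's inequality. For $p=\infty$, the sub-Gaussian maximal inequality gives $C=2\sqrt{2\ln(2n)}$.

Choose an integer $k\ge\tau^{-2}$ with $Ck^{1/\rho-1}\le\tau/8$. We can take
$$k=O(\varepsilon^{-\max\{2,q\}})\ \text{ for }p<\infty,\qquad k=O(\varepsilon^{-2}\log n)\ \text{ for }p=\infty. \tag{1}$$
If $\|V_i\|_p\le2/k$ always holds and $\sum_i\mathbb E\|V_i\|_p\le2$, then
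$$\mathbb E\Big\|\sum_i(V_i-\mathbb EV_i)\Big\|_p\le2Ck^{1/\rho-1}\le\tau/4. \tag{2}$$
Finally, for a matrix $A$ with columns $A_i$, Hölder's inequality gives
$$\|Ay\|_p\le\sum_i|y_i|\,\|A_i\|_p\le\|A\|_p\|y\|_q. \tag{3}$$

### 6.1 A Layer-by-Layer Approach

Any sequence of pre-activations is the exact computation of some shifted model. The required shift can be read off one layer at a time.

**Lemma 4.** *Let $z_1,\dots,z_L$ be arbitrary vectors of the appropriate dimensions, with $z_L\le0$. Put $h_0=x$, $h_l=\sigma(z_l)$ and*
$$r_l=\frac{\|z_l-W_l\bar h_{l-1}\|_p}{\|\bar h_{l-1}\|_q}.$$
*Then $\delta^*(x)\le\|(r_1,\dots,r_L)\|_p$.*

*Proof.* Choose $g_l$ with $\|g_l\|_p=1$ and $\langle g_l,\bar h_{l-1}\rangle=\|\bar h_{l-1}\|_q$. Add $(z_l-W_l\bar h_{l-1})g_l^\top/\|\bar h_{l-1}\|_q$ to $W_l$. This matrix has norm $r_l$, and the new network has pre-activations $z_1,\dots,z_L$. ∎

The formula depends on a layer's output $h$ only through $\|\bar h\|_q$ and the product of $\bar h$ with the next weight matrix. That product has a short approximate description.

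**Lemma 5.** *Given $A$ with $\|A\|_p\le1$ and at most $n$ rows and columns, one can list a set $U$ of at most $(2n+1)^k$ rational vectors with the following property. Whenever $\|y\|_q\le1$, some $u\in U$ satisfies $\|Ay-u\|_p\le\tau/4$.*

*Proof.* Rescale each nonzero column by a positive rational to obtain $a_i$ with $1\le\|a_i\|_p\le2$. Let $U$ consist of all averages of $k$ elements of $\{0,\pm a_1,\pm a_2,\dots\}$, with repetition. By (3), $Ay$ is the mean of a distribution on these elements. Apply (2) to $k$ independent samples, each divided by $k$. ∎

We must also decide whether one description can follow another. This is a nonconvex problem, both because of $\sigma$ and because $\|\bar h\|_q$ must be bounded from below. We solve it in an abstract form.

Given $A$, say that $y$ *fits $u$ with tolerance $\eta$* if
$$\big|\,\|y\|_q^q-1\big|\le\eta\quad\text{and}\quad\|Ay-u\|_p\le\eta.$$
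Suppose each coordinate $i$ has a *menu* of $O(n/\tau)$ rational options $(y_i,c_i)$, with value $y_i\in[-1,1]$ and cost $c_i\ge0$. A *selection* takes one option from each menu and so determines vectors $y$ and $c$.

**Lemma 6.** *Given $A$ as in Lemma 5, a vector $u$, menus and a budget $w>0$, a deterministic test with the following properties runs in time $(n/\tau)^{O(k)}$ times a polynomial in the length of these data.*

1. *It accepts if some selection has $\|c\|_p\le w$ and fits $u$ with tolerance $\tau$.*
2. *If it accepts, some selection has $\|c\|_p\le(1+7\tau)w$ and fits $u$ with tolerance $7\tau$.*

*Proof.* Delete all options of cost greater than $w$. Put $\kappa_i=(c_i/w)^p$ for finite $p$, and $\kappa_i=0$ for $p=\infty$. The *load* of an option is
$$|y_i|^q+|y_i|\,\|A_i\|_p+\kappa_i.$$
Using approximate loads, mark options as *light* so that every option of load at most $1/k$ is light, and every light option has load at most $2/k$.

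Enumerate all sets $S$ of at most $4k$ coordinates, together with one option for each $i\in S$. There are $(n/\tau)^{O(k)}$ cases. Restrict each menu in $S$ to its chosen option and every other menu to its light options. Skip the case if a menu is empty. For a product distribution $\nu$ on the restricted menus, let
$$F(\nu)=\max\Big\{\big|\mathbb E\|y\|_q^q-1\big|,\ \ \|A\,\mathbb Ey-u\|_p,\ \ \mathbb E\sum_i\kappa_i-1\Big\}.$$
This is a convex function of the marginals of $\nu$. Estimate its minimum within $\tau$, and accept if the estimate is at most $2\tau$ in some case.

For part 1, the given selection has total load at most $4$, by (3). So at most $4k$ of its options are not light. In the case that fixes those options, the point mass on the selection has $F\le\tau$.

For part 2, sample a selection from a distribution with $F\le3\tau$. The vectors $V_i=y_iA_i$ for $i\notin S$ have norm at most $2/k$, and $\sum_i\mathbb E\|V_i\|_p\le\mathbb E\|y\|_q\le2$. By (2) and Markov's inequality, $\|Ay-A\,\mathbb Ey\|_p>\tau$ has probability at most $1/4$.

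The sums $\|y\|_q^q$ and $\sum_i\kappa_i$ have mean at most $2$, and their nonconstant terms lie in $[0,2/k]$. Each therefore has variance at most $4/k\le4\tau^2$. By Chebyshev's inequality, each deviates from its mean by more than $4\tau$ with probability at most $1/4$. A selection avoiding all three events has the required properties. ∎

### 6.2 The Labelling Algorithm

Choose rationals $R\in[\|\theta\|_p,2\|\theta\|_p]$ and $B_l\in[\|W_l\|_p,2\|W_l\|_p]$. Then $\delta^*(x)\le R$ and $\|(B_1,\dots,B_L)\|_p\le2R$. Put $A^{(l)}=W_l/B_l$, or $A^{(l)}=0$ if $W_l=0$. Let $U_l$ be the set that Lemma 5 gives for $A^{(l)}$.

**Scales.** Take $C_\sigma\ge1$ with $|\sigma(z)|\le C_\sigma(1+|z|)$. For inputs in $\mathcal X$ and shifts of size at most $2R$, every layer satisfies
$$1\le\|\bar h_l\|_q\le H:=n(1+\Gamma)\big(C_\sigma(1+3Rn)\big)^L.$$
Let $\Sigma$ consist of the powers of $1+\tau/(4q)$, from $1$ up to the first that exceeds $H$. Then $|\Sigma|\le\mathrm{poly}(|I|)/\tau$.

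**Vertices.** The vertices at level $l\in\{1,\dots,L\}$ are the pairs $v=(u,s)\in U_l\times\Sigma$. They describe the input $h$ to layer $l$. We say that $h$ *fits* $v$ if $\bar h/s$ fits $u$ with respect to $A^{(l)}$. We call $v$ a *summary* of $h$ if
$$1-\tau/4\le\|\bar h/s\|_q^q\le1\quad\text{and}\quad\|A^{(l)}\bar h/s-u\|_p\le\tau/4.$$
Every $h$ with $\|\bar h\|_q\le H$ has a summary: take the least $s\in\Sigma$ with $s\ge\|\bar h\|_q$ and apply Lemma 5.

Divide $[-1,1]$ into $O(n/\tau)$ closed rational *cells* of length at most $\tau/(2qn)$. Moving the coordinates of a vector $y$ within their cells changes each of $\|y\|_q^q$ and $A^{(l)}y$ by at most $\tau/2$. This gives the following rounding property.

> **(R)** If $(u,s)$ is a summary of $h$, and each coordinate of $h'/s$ shares a cell with that of $h/s$, then $h'$ fits $(u,s)$ with tolerance $\tau$.

**Edges.** Consider $(u,s)$ at level $l<L$ and $(u',s')$ at level $l+1$. For each neuron $i$ of layer $l$ and each cell, consider the set of $z\in\mathbb R$ for which $\sigma(z)/s'$ lies in that cell. It is a finite union of closed rational intervals, possibly unbounded. If it is nonempty, take a point $z$ of it nearest to $sB_lu_i$, and put the option
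$$\big(\sigma(z)/s',\ |z/s-B_lu_i|\big)$$
on menu $i$. The constant coordinate has the single option $(1/s',0)$.

Run the test of Lemma 6 on $A^{(l+1)}$, $u'$ and these menus, once for each budget $w\le4R$ that is a positive multiple of $\tau R/L$. The least accepted budget is the weight of the edge. If none is accepted, there is no edge. Finally, join each $(u,s)$ at level $L$ to a sink with weight $\max\{0,B_Lu\}$.

The *length* of a path is the $\ell_p$ norm of its weights. Let $D(v)$ be the smaller of $R$ and the distance from $v$ to the sink.

> **Algorithm 1: Labelling**
>
> **Input:** network $\mathcal M_\theta$, domain $\mathcal X$, accuracy $\varepsilon$.
>
> 1. List the vertices at every level.
> 2. Compute the edges and their weights.
> 3. Working backwards from the sink, compute rationals $\tilde D(v)$ with $|\tilde D(v)-D(v)|\le\tau R$.
> 4. Return the label $\ell(v)=\tilde D(v)-5\tau R$ of every vertex at level 1.

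Step 3 is a shortest-path computation on rational approximations of the $p$-th powers of the weights. For $p=\infty$ it is a bottleneck-path computation. The total time is $(n/\varepsilon)^{O(k)}\mathrm{poly}(|I|)$.

For $v=(u,s)$ at level 1, define the convex function
$$G_v(x)=\max\big\{\|\bar x/s\|_q-1,\ \|A^{(1)}\bar x/s-u\|_p\big\}.$$
If $v$ is a summary of $x$, then $G_v(x)\le\tau/4$.

**Lemma 7.** *Let $x\in\mathcal X$ and let $v$ be a vertex at level 1.*

1. *If $G_v(x)\le\tau$, then $\ell(v)\le\delta^*(x)$.*
2. *If $x$ fits $v$ with tolerance $7\tau$, then $\delta^*(x)\le\ell(v)+\varepsilon\|\theta\|_p$.*

*Proof.* For part 1, let $\theta'$ reject $x$, with $\|\theta'-\theta\|_p\le2R$, and let $z_l,h_l$ be its computation on $x$. Put $v_1=v$, and for $l\ge2$ let $v_l$ be a summary of $h_{l-1}$. Write $v_l=(u_l,s_l)$. By (3), every $l$ satisfies
$$\|z_l/s_l-B_lu_l\|_p\le\omega_l:=(1+\tau)\|W'_l-W_l\|_p+\tau B_l\le3R. \tag{4}$$

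For $l<L$, select for each neuron $i$ the option of a cell containing $h_{l,i}/s_{l+1}$. By the nearest-point choice, the costs have norm at most $\omega_l$. By (R), the selection fits with tolerance $\tau$. So the edge $v_lv_{l+1}$ exists and has weight at most $\omega_l+\tau R/L$. Since $z_L<0$, the last edge has weight at most $\omega_L$. Hence
$$D(v)\le(1+\tau)\|\theta'-\theta\|_p+3\tau R.$$
Taking the infimum over $\theta'$ gives $D(v)\le\delta^*(x)+4\tau R$, and so $\ell(v)\le\delta^*(x)$.

For part 2, we show that $\delta^*(x)\le D(v)+30\tau R$. This is clear if $D(v)=R$. Otherwise, take a shortest path $v=v_1,\dots,v_L$ to the sink, with weights $w_1,\dots,w_L$. For each $l<L$, Lemma 6 provides a selection, and hence a vector $z_l$, such that
$$\|z_l/s_l-B_lu_l\|_p\le(1+7\tau)w_l$$
and $h_l=\sigma(z_l)$ fits $v_{l+1}$ with tolerance $7\tau$. The choice $z_L=\min\{0,s_LB_Lu_L\}$ satisfies the same inequality for $l=L$.

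These vectors were chosen separately for each edge, but Lemma 4 applies to any sequence. With $h_0=x$, each $h_{l-1}$ fits $v_l$ with tolerance $7\tau$. Thus $\|\bar h_{l-1}\|_q\ge(1-7\tau)s_l$, and
$$\frac{\|z_l-W_l\bar h_{l-1}\|_p}{\|\bar h_{l-1}\|_q}\le\frac{(1+7\tau)w_l+7\tau B_l}{1-7\tau}. \tag{5}$$
Lemma 4 now gives
$$\delta^*(x)\le\frac{(1+7\tau)D(v)+14\tau R}{1-7\tau}\le D(v)+30\tau R.$$
It follows that $\delta^*(x)\le\ell(v)+36\tau R\le\ell(v)+\varepsilon\|\theta\|_p$. ∎

### 6.3 Certifying and Generating Robust CFXs

**Theorem 8 (Main theorem).** *Fix $1<p\le\infty$ and let $k$ be as in (1). For networks of any depth, both tasks below can be performed deterministically in time $(n/\varepsilon)^{O(k)}\mathrm{poly}(|I|)$.*

1. ***Certification.** Given a point or a rational box $X\subseteq\mathcal X$, compute $\hat\delta$ with*
$$\hat\delta\le\delta^*(X)\le\hat\delta+\varepsilon\|\theta\|_p.$$
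2. ***Generation.** Given $\delta>0$ and a nonempty rational polytope $P\subseteq\mathcal X$, either return a $\delta$-robust point of $P$, or correctly report that no point of $P$ is $(\delta+\varepsilon\|\theta\|_p)$-robust.*

*Proof.* Run Algorithm 1.

*Certification.* Write $X=\prod_iX_i$. For each $v=(u,s)$ at level 1, build menu $i$ by taking one rational value, at cost zero, from every nonempty intersection of a cell with $X_i/s$. The constant coordinate has the option $(1/s,0)$. Run Lemma 6 with $A^{(1)}$, $u$ and budget $1$. Return the least label $\hat\delta$ of an accepted vertex.

By (R), a summary of any $x\in X$ is accepted. So $\hat\delta\le\delta^*(x)$ by Lemma 7(1). Conversely, the minimizing vertex is fitted with tolerance $7\tau$ by some point of $X$, and Lemma 7(2) gives the upper bound.

*Generation.* For each $v$ with $\ell(v)\ge\delta$, find $x_v\in P$ that minimizes $G_v$ within $\tau/4$. Estimate $G_v(x_v)$ within $\tau/4$, and return $x_v$ if the estimate is at most $3\tau/4$. If this never happens, give the negative report.

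A returned point has $G_v\le\tau$, so it is $\delta$-robust by Lemma 7(1). Now suppose that some $x\in P$ has $\delta^*(x)\ge\delta+\varepsilon\|\theta\|_p$, and let $v$ be a summary of $x$. Then $\ell(v)\ge\delta$ by Lemma 7(2), and $\min_PG_v\le\tau/4$. Hence a point is returned. ∎

**Optimal cost.** Add a bound on the distance from $x_0$ to the description of $P$, and bisect on this bound. If $P$ has a $(\delta+\varepsilon\|\theta\|_p)$-robust point, we obtain a $\delta$-robust CFX whose cost exceeds that of the cheapest such point by at most $\zeta$. The overhead is polynomial in $|I|$ and $\log(1/\zeta)$. For $p=\infty$, the sets $\{G_v\le\tau\}$ are polytopes, and one linear program per vertex gives $\zeta=0$. The labels depend on none of $x_0$, $P$ and $\delta$, so one run of Algorithm 1 serves all users.

**Verification.** Suppose that $\delta^*(X)>0$. Run certification with $\varepsilon=\frac12,\frac14,\dots$ until $\hat\delta>0$. This proves that $\mathcal M_\theta$ accepts all of $X$, and it happens once $\varepsilon<\delta^*(X)/\|\theta\|_p$. Thus $\|\theta\|_p/\delta^*(X)$ acts as a condition number for verification. In particular, properties with bounded Euclidean condition number can be verified in polynomial time at any depth. Taking $X$ to be a box around a CFX certifies robustness to noisy execution and to model shifts together.

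**Smooth activations.** Suppose $\sup|\sigma-\tilde\sigma|\le\zeta\le1/(2n)$. By (3), the pre-activations of a rejecting $\theta'$ have ratios $r_l\le\|W_l'-W_l\|_p$ in Lemma 4. Using the same pre-activations with $\tilde\sigma$ gives ratios at most $(r_l+n\zeta\|W_l\|_p)/(1-n\zeta)$. By symmetry, the two radii differ by at most $4n\zeta\|\theta\|_p$. Sigmoid, tanh, softplus and GELU have uniform piecewise linear approximations with $\mathrm{poly}(1/\zeta)$ pieces, so Theorem 8 holds for them too.

## 7 Conclusions

We showed that worst-case robustness to PMS admits deterministic approximation schemes at every depth, for both certification and minimum-cost generation. The schemes are polynomial for $1<p<\infty$ and quasi-polynomial for $p=\infty$, where the gap problem is $\mathsf{NSC}^2$-complete. For $p=1$, approximation is NP-hard.

These results are asymptotic. The exponents are large, and the guarantee is informative only when $\varepsilon\|\theta\|_p$ is below the radius of interest. We make no claim about performance against existing solvers. The proofs also require every connection to be independently perturbable, which excludes weight sharing and fixed skip connections. Natural next steps are to treat those architectures and to exploit the smaller sets of summaries that trained weight matrices may admit.

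## A Supplementary Material

### A.1 The proof of Theorem 1

We prove hardness first, and then membership.

**Programs.** A *program* acts on bits that are initially zero. Each step checks a predicate on three bits, aborts if it fails, and then may flip one designated bit. The program accepts if some run completes all its steps.

On a given input, a nondeterministic polynomial-time machine using space $S$, with $S$ at least logarithmic, is simulated by a polynomial-length program on $O(S)$ bits. Indeed, with the input hard-wired, one move consists of choosing a bit and performing polynomially many assignments $y\leftarrow f(y',y'')$ on $O(S)$ bits, with $y$ distinct from $y'$ and $y''$. A choice is an optional flip. An assignment is an optional flip of $y$ followed by a check. A final check tests for acceptance, and unused flips act on a dummy bit.

Store the bits in an $m\times m$ matrix, where $m=O(\sqrt S)$, and transpose it at every step. Let $Q\ge8/a^2$ be a fixed power of two, and work over the field $\mathbb F$ of order $Q$. The reachable memories are
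$$\mathcal R_0=\{0\},\qquad\mathcal R_l=\{M^\top+gE_l:\ M\in\mathcal R_{l-1},\ \pi_l(M),\ g\in\{0,1\}\}.$$
Here $E_l$ has a single nonzero entry, equal to $1$. The predicate $\pi_l$ reads three rows $i_1,i_2,i_3$, which depend on $l$; extend it arbitrarily to non-Boolean rows. A program with $T$ steps accepts exactly when $\mathcal R_T\ne\emptyset$.

**The network.** The input is $x=0\in\mathbb R$, and the hidden layers are numbered $0,\dots,T$. Each has $Q^{m-1}$ *reference* neurons, whose incoming weights and biases all equal $1$. It also has *signal* neurons, each labelled with an address in $\mathbb F^m$, a value in $\mathbb F^m$ and a guess in $\{0,1\}$.

Layer $0$ has one signal neuron per address, with value $0$, guess $0$ and all parameters zero.

Layer $l\ge1$ has one signal neuron for each tuple $(t,g,g',c_0,c_1,c_2,c_3)$ such that $t,c_j\in\mathbb F^m$, $g,g'\in\{0,1\}$, and the rows $c_1,c_2,c_3$ satisfy $\pi_l$. Its address is $t$, its guess is $g$, and its value is $c_0+gE_lt$.

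Put $t_0=t$, and let $t_j$ be the unit vector $e_{i_j}$ for $j=1,2,3$. A signal neuron of layer $l-1$ with address $r$ and value $y$ *supports* this neuron if its guess is $g'$ and
$$\langle c_j,r\rangle=\langle t_j,y\rangle\qquad(j=0,1,2,3).$$
When $y=Mr$, these equations read
$$\langle c_j-M^\top t_j,\,r\rangle=0. \tag{6}$$
Weights from supporters are $0$. All other incoming weights, and the bias, are $-1$.

The output neuron has weight $0$ from signal neurons, weight $1$ from reference neurons, and bias $1$. The width of the network is $O(Q^{5m})=2^{O(\sqrt S)}$.

Below, $\mu\ge1$ denotes the $\ell_1$ norm of the vector $\bar h$ entering a layer. A shift of size $\delta$ can move the pre-activations of that layer independently, by any amounts up to $\delta\mu$ and by no more.

**If the program accepts, then $\delta^*(x)\le a$.** Fix an accepting run with memories $M_l$ and guesses $g_l$, where $g_0=0$. Call a signal neuron of layer $l\ge1$ *truthful* if $g=g_l$, $g'=g_{l-1}$ and $c_j=M_{l-1}^\top t_j$ for all $j$. All signal neurons of layer $0$ are truthful. Each layer has $Q^m$ truthful neurons, with values $M_lt$. By (6), they all support every truthful neuron of the next layer.

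In each layer, shift the truthful neurons to activation $a\mu/2$ and leave all other rows unchanged. The other signal neurons are then inactive, and the reference neurons have activation $\mu$. This is clearly possible in layer $0$.

Once it is done in some layer, the next layer receives norm $\mu'\ge Q^ma\mu/2$. The reference neurons and the constant coordinate contribute
$$Q^{m-1}\mu+1\le2Q^{m-1}\mu\le Q^ma^2\mu/4\le a\mu'/2.$$
So the next truthful neurons have unshifted pre-activation in $[-a\mu'/2,0]$, and a shift of size $a$ can raise them to $a\mu'/2$. At the end, the unshifted output is at most $a\mu'/2$ and can be made negative.

**If the program rejects, then $\delta^*(x)\ge1/2$.** Fix a shift of size at most $1/2$. Two facts follow from the weights.

- In every layer, signal activations are at most $\mu/2$ and reference activations are at least $\mu/2$.
- A signal neuron in a layer $l\ge1$ is active only if its supporters have total activation greater than $\mu/2$.

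We claim the following for every $l$ and $g$. If layer $l$ has active signal neurons with guess $g$, then they have distinct addresses $t$ and values $Mt$, for a single $M\in\mathcal R_l$.

The claim holds for $l=0$. Let $l\ge1$ and suppose some signal neuron is active. By the second fact, any two active signal neurons have a common active supporter, so they have the same $g'$. Let $M\in\mathcal R_{l-1}$ be the matrix that the induction hypothesis gives for $g'$.

Suppose an active neuron has $c_j\ne M^\top t_j$ for some $j$. By (6), the addresses of its active supporters lie in a hyperplane, so there are at most $Q^{m-1}$ such supporters. By the first fact, their total activation is at most that of the reference neurons of layer $l-1$. This contradicts the second fact.

Hence every active signal neuron has $c_j=M^\top t_j$ for all $j$. It is therefore determined by $(t,g)$, the predicate $\pi_l(M)$ holds, and its value is $(M^\top+gE_l)t$. This proves the claim.

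Since $\mathcal R_T=\emptyset$, layer $T$ has no active signal neuron. The output is thus at least $\mu-\mu/2>0$.

**Size of the reduction.** For a machine with $\log^2$ space, $m$ is logarithmic and the network can be written in logspace. A formula with $N$ variables and $|\phi|\le2^N$ is tested nondeterministically in polynomial time and space $O(N)$. Longer formulas are solved in polynomial time by enumeration. This gives the second assertion of the theorem.

**Membership.** Use the vertices of §6.2 with $p=\infty$, $R=\|\theta\|_\infty$, $B_l=\|W_l\|_\infty$, and a constant $\tau$ that is small compared with $b-a$. A vertex is named by $k=O(\log n)$ signed column indices and one scale exponent. This takes $O(\log^2|I|)$ bits.

Put $w=a+3\tau$. The machine guesses $v_1,\dots,v_L$, keeping two at a time. It checks that $x$ fits $v_1$ with tolerance $\tau$ and that $B_Lu_L\le w$. For consecutive vertices $(u,s)$ and $(u',s')$ at levels $l$ and $l+1$, it considers the nonnegative box
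$$Y=\prod_iY_i=\big\{\overline{\mathrm{ReLU}(z)}/s':\ \|z/s-B_lu\|_\infty\le w\big\}.$$
We give a check that can succeed whenever a point of $Y$ fits $u'$ with tolerance $\tau$, and succeeds only if one fits with tolerance $7\tau$.

Such a check suffices. On a yes-instance, take the summaries of a rejecting shift of size at most $a+\tau$. They pass all checks by (4). Conversely, if all checks pass, then (5) and Lemma 4 give $\delta^*(x)\le a+O(\tau)<b$.

The check uses a short witness obtained by multiplicative weights [25]. Suppose $y^*\in Y$ fits with tolerance $\tau$. Let $\mathcal G$ consist of the rows of $A^{(l+1)}$, the all-ones vector, and their negatives. Let $\varphi_i(t)$ be the point of $Y_i$ nearest to $e^t/n$, and put $y(\lambda)=(\varphi_i(\lambda_i))_i$. Define
$$\Phi(\lambda)=\sum_i\int_{\ln(ny_i^*)}^{\lambda_i}\big(\varphi_i(t)-y_i^*\big)\,dt,$$
with $\ln0=-\infty$. Since $\varphi_i(t)$ lies between $y_i^*$ and $e^t/n$, we have $\Phi\ge0$ and
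$$\Phi(0)\le\sum_i\big(1/n-y_i^*+y_i^*\ln(ny_i^*)\big)\le1+2\ln(2n).$$

Suppose $y=y(\lambda)$ does not fit with tolerance $2\tau$, and put $Z=\max\{1,\|y\|_1/3\}$. Then some $g\in\mathcal G$ has $\langle g,y-y^*\rangle\ge\tau Z$. Indeed, take the all-ones vector if $\|y\|_1>3$, and a violated constraint otherwise.

For $|t'|\le1$ we have $|\varphi_i(t+t')-\varphi_i(t)|\le2|t'|\varphi_i(t)$. With $\eta=\tau/6$, it follows that
$$\Phi(\lambda-\eta g)\le\Phi(\lambda)-\eta\tau Z+3\eta^2Z\le\Phi(\lambda)-\tau^2/12.$$
So, starting from $\lambda=0$, some sequence of $O(\log n)$ such steps reaches a point that fits with tolerance $2\tau$.

The machine guesses this sequence using $O(\log^2n)$ bits. It evaluates the $O(n)$ constraints one at a time to accuracy $\tau$, recomputing coordinates as needed, and requires each computed error to be at most $3\tau$. Iterated sums, iterated products and division are in logspace [26]. The exponentials have arguments of magnitude $O(\log n)$ and are needed only to inverse-polynomial accuracy. The machine therefore uses polynomial time and $O(\log^2|I|)$ space. ∎

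### A.2 The proof of Theorem 2

We use the following consequence of [27, 28]. There is a constant $\beta\in(0,1)$ and a polynomial-time map from 3-CNF formulas of size $s$ to pairs $(G,K)$ with these properties:

- $G$ has bounded degree, no isolated vertices and $m\le s\,\mathrm{polylog}\,s$ edges, and $m/2\le K\le m$.
- The maximum cut size $\mathrm{MC}$ is at least $K$ if the formula is satisfiable, and at most $(1-\beta)K$ otherwise.

**Part 1.** Choose a rational $\delta$ such that $\gamma=\delta\sqrt m$ is within a factor of two of a sufficiently small constant. We may assume $m\ge\gamma^{-4}$. Implicit constants in the error terms below do not depend on $\gamma$.

The input is $x=0$. The first hidden layer has one neuron per vertex, with all parameters zero. Under shifts of size at most $\delta'\le2\delta$, its output $h$ ranges over the cube $[0,\delta']^{V(G)}$. Put
$$Z=\sum_{ij\in E(G)}(h_i-h_j)^2.$$
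By convexity, the maximum of $Z$ on this cube is $\delta'^2\,\mathrm{MC}\le4\gamma^2$.

Orient the edges, and let $\Xi$ be a four-wise independent family of sign vectors on them, of size $\mathrm{poly}(m)$ [29]. For $\xi\in\Xi$, put $z_\xi=\sum_{ij}\xi_{ij}(h_i-h_j)$. Averaging over $\Xi$ gives $\mathbb Ez_\xi^2=Z$ and $\mathbb Ez_\xi^4\le3Z^2$.

Let $J=\lceil\gamma^{-4}\rceil$. The second hidden layer has the neurons $\mathrm{ReLU}(\pm z_\xi-j/J)$ for $\xi\in\Xi$ and $1\le j\le J$, each with output weight $-1$. It also has $J|\Xi|$ constant neurons with bias $1$, each with output weight
$$\vartheta=(1-\beta/4)\,\delta^2K/2.$$
The output bias is zero. Bounded degree gives $\|\theta\|_\infty=O(1)$, and the width is $\mathrm{poly}(m)$.

Divide the output by $J|\Xi|$. The average $\frac1J\sum_j\mathrm{ReLU}(|z|-j/J)$ is within $1/J$ of $\int_0^1\mathrm{ReLU}(|z|-t)\,dt$, and this integral is within $z^4/2$ of $z^2/2$. If only the first layer shifts, the normalized output is therefore $\vartheta-Z/2+O(\gamma^4)$.

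A shift of the second layer moves each pre-activation by at most $\eta=\delta'(1+2m\delta')=O(\gamma^2)$. Among the nonconstant neurons, it affects only those with $j/J\le|z_\xi|+\eta$. Its total effect is thus at most
$$2\eta\,\mathbb E(|z_\xi|+\eta)+\vartheta\eta=O(\gamma^3).$$
The average activation in that layer is $O(1)$, so a shift of the output layer contributes $O(\delta)=O(\gamma^3)$. Under every shift of size at most $2\delta$, the normalized output is hence
$$\vartheta-Z/2+O(\gamma^3).$$

If $\mathrm{MC}\ge K$, a shift of size $\delta$ achieves $Z\ge\delta^2K$. If $\mathrm{MC}\le(1-\beta)K$, every shift of size at most $(1+\beta/4)\delta$ has $Z\le(1-\beta/2)\delta^2K$. The quantity $\vartheta-Z/2$ is at most $-\beta\gamma^2/16$ in the first case and at least $\beta\gamma^2/16$ in the second.

For small $\gamma$, this gives $\delta^*(x)\le\delta$ and $\delta^*(x)\ge(1+\beta/4)\delta$, respectively. Accuracy $\varepsilon=\Theta(m^{-1/2})$ therefore decides the formula, and both assertions follow.

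**Part 2.** The input is $x=2m$. The first hidden layer again has one neuron per vertex, with all parameters zero. The second has the neurons $\sigma(\pm(h_i-h_j))$ for every edge $ij$, and the output is $m$ minus their sum. Thus $\|\theta\|_1=7m$.

A shift of size at most $1$ makes $h$ the indicator of a maximum cut. Lowering the output bias then shows that $\delta^*(x)\le m-\mathrm{MC}+1$.

Conversely, all hidden values lie in $[0,1]$ and $\sigma$ is $1$-Lipschitz. So a shift of size $r$ in the last two layers changes the output by at most $r$. By convexity, $\sum_{ij}|h_i-h_j|\le\mathrm{MC}$ on the unit cube, which gives $\delta^*(x)\ge m-\mathrm{MC}$.

The radii in the satisfiable and unsatisfiable cases are therefore separated by at least $\beta m/2-1$. For large $m$, this is a constant fraction of $\|\theta\|_1$. ∎
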